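# The least amount of data needed for a given flexibility and accuracy of the Expected Threat model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Expected Threat model assigns a scoring probability to each of $M$ game states. Van Arem, Söhl, Bruinsma and Jongbloed bounded its maximal error and studied how this error limits the choice of $M$. This study determines how far such bounds can be improved by any estimator. The data are independent possessions of a Markov chain in which a possession visits each state with probability at least $p$. Let $m=\min\{M,1/p\}$. As $\varepsilon\to0$ and $m\to\infty$, a maximal error of at most $\varepsilon$ with probability $1-\alpha\ge 1/2$ requires, in the worst case,
$$\frac{1+o(1)}{p}\,\max\Big\{\log\frac M\alpha,\ \frac{\log (m/\alpha)}{2\varepsilon^2}\Big\}$$
possessions. The ordinary Expected Threat estimator attains this lower bound, including the constant. The usual term $\varepsilon^{-2}\log M$ is therefore absent once $M$ exceeds $1/p$. For given $p$, further states cost only the data needed to see each of them. The proof combines a Rao–Blackwell argument with chaining over small sets of states, which are supplied by a theorem from voting theory.

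## 1 Introduction

The Expected Threat model [2, 3] values actions in football by fitting a Markov chain to possessions. Its user has to choose the number of game states $M$. Van Arem, Söhl, Bruinsma and Jongbloed [1] measured the price of this choice by the maximal error over all states. They assumed that each estimated probability is an average of $N$ independent Bernoulli variables and that the true and estimated transition matrices have norm below one. This gave the bound
$$\frac{2M}{1-\|T\|_\infty}\sqrt{\frac{\log(2M^2/\alpha)}{2N}} \tag{1}$$
with probability $1-\alpha$. Their simulations also gave an error that is roughly proportional to $M$. Neither finding says how much of this growth is unavoidable.

The same estimator is known in reinforcement learning as the plug-in or batch temporal difference estimator. For discounted chains sampled separately at every state, the maximal error grows like $\sqrt{\log M}$ at a fixed number of samples per state [4, 5]. For data consisting of trajectories, Cheikhi and Russo [6] found the asymptotic variances, and Mou and Qian [7] proved finite-sample bounds at a fixed target state. Grünewälder and Obermayer [8], Mou and Qian [7], and Bouzebda and Trevezas [9] related the estimator to the conditional mean of a simple average given the transition counts. Passing from one state to all states by a union bound again puts $\varepsilon^{-2}\log M$ into the required amount of data.

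The purpose of this study is to find that amount exactly. Two families of chains give a lower bound for every estimator. The larger part of the work is to show that the Expected Threat estimator meets this bound on every chain, which a union bound over the states cannot achieve. The underlying reason is that many frequently visited states cannot have unrelated values. To my knowledge, neither the exact amount of data nor the removal of $\log M$ from the leading error term was known.

## 2 Expected Threat

A possession $X_0,X_1,\dots$ is a run of a Markov chain on a finite set of game states, started from an unknown distribution. From state $s$, it moves to $s'$ with probability $T_{s\to s'}$, ends in a goal with probability $g_s$, and otherwise ends without a goal. Every chain is assumed to end with probability one from every state. The scoring probabilities satisfy
$$xT(s)=g_s+\sum_{s'}T_{s\to s'}\,xT(s'). \tag{2}$$

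The data consist of $n$ independent, complete possessions. The Expected Threat estimator $\widehat{xT}$ solves (2) on the visited states, with $g$ and $T$ replaced by observed relative frequencies. The solution is unique because every visited state has an observed path to an ending. Unvisited states get the value $0$.

Let $p_s$ be the probability that a possession visits $s$, and let $K_s\sim\mathrm{Bin}(n,p_s)$ be the number of observed possessions that do so. Throughout,
$$m=\min\{M,1/p\}.$$
The first theorem limits what any method can achieve.

**Theorem 1.** *For every $\eta\in(0,1)$ there is an $a>0$ with the following property. Let $M\ge4$, $n\ge1$ and $0<p,\varepsilon\le a$. For every estimator $\widetilde{xT}$ there is a chain with $M$ states, $\min_sp_s\ge p$ and $\|T\|_\infty<1$ such that*
$$P\big(\|\widetilde{xT}-xT\|_\infty>\varepsilon\big)\ge(1-\eta)\big(1-e^{-aR}\big),\qquad R=\max\big\{Me^{-(1+\eta)np},\ m\,e^{-(1+\eta)2\varepsilon^2np}\big\}.$$
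*If $R$ is replaced by its first entry, the same statement holds for the event $\|\widetilde{xT}-xT\|_\infty\ge1/2$.*

The second theorem shows that the Expected Threat estimator has no other source of error.

**Theorem 2.** *For every $\eta\in(0,1)$ there is a $c<\infty$ with the following property. In any chain, let $S$ be a set of $M$ states with $p_s\ge p>0$ for all $s\in S$. Then, for all $n\ge1$ and $0<\varepsilon\le1$,*
$$P\Big(\max_{s\in S}|\widehat{xT}(s)-xT(s)|>\varepsilon\Big)\le c\Big(Me^{-(1-\eta)np}+m\,e^{-(1-\eta)\psi(\varepsilon)np}\Big),\qquad\psi(\varepsilon)=1-e^{-2\varepsilon^2}.$$

The constant $c$ depends only on $\eta$. There is no condition on $\|T\|_\infty$, on cycles, or on the number and rarity of the states outside $S$. Since $\psi(\varepsilon)\sim2\varepsilon^2$ as $\varepsilon\to0$, the two theorems match.

**Corollary 3.** *Let $0<\alpha\le1/2$. Let $n^*$ be the least $n$ for which some estimator has maximal error at most $\varepsilon$ with probability at least $1-\alpha$ on every chain with $M$ states and $\min_sp_s\ge p$. As $\varepsilon\to0$ and $m\to\infty$, at any relative speed and uniformly in $\alpha$,*
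$$n^*=(1+o(1))\,n_0,\qquad n_0=\frac1p\max\Big\{\log\frac M\alpha,\ \frac{\log(m/\alpha)}{2\varepsilon^2}\Big\}.$$
*The estimator $\widehat{xT}$ meets the requirement for all $n\ge(1+o(1))n_0$.*

## 3 Methods

In the proofs, $v=xT$ and $\hat v=\widehat{xT}$. The two endings are treated as terminal positions of the chain, with $v(\text{goal})=1$ and $v(\text{no goal})=0$. Then $v(X_t)$ is a bounded martingale. Its final value is called the outcome of the possession.

Theorem 2 rests on three lemmas. The first shows that $\hat v$ is a conditional mean of every unbiased estimator, so that it suffices to construct one good unbiased estimator. The other two provide this construction.

Let $C$ be the table of counts of all starts, transitions and endings. A statistic $W(s)\in[0,1]$ is called *unbiased at $s$* if
$$E\big[(W(s)-v(s))\mathbf 1\{K_s\ge1\}\big]=0$$
for every chain on the given state space. The event $\{K_s\ge1\}$ is determined by $C$.

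**Lemma 4.** *If $W(s)$ is unbiased at $s$, then $E[W(s)\mid C]=\hat v(s)$ on $\{K_s\ge1\}$.*

This lemma is not claimed as new. Completeness of $C$ is used in [8]. Formulas for the difference between the fitted value and the conditional first-visit mean are given in [7, Lemma 11] and [9, Proposition 3.2], and here that difference vanishes because reward is paid only at the end. A direct proof is included. It uses the last-exit bijection behind the BEST theorem [10].

*Proof.* Given $C$, all data sets with these counts are equally likely. Let $Y_s$ be the outcome of the last possession that visits $s$. It is unbiased at $s$ by the strong Markov property. The claim is first proved for $Y_s$.

Fix $C$ with $s$ visited, and fix the list of starting states. Form the directed multigraph with one labelled edge for each observed transition or ending. Every data set can be labelled in the same number of ways, so labelled data sets are also equally likely.

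Replay a labelled data set in two rounds. First, each possession in turn moves until it is at $s$ or has ended. Then the possessions waiting at $s$ are completed in turn. At each visited state, record the order in which the outgoing edges are used. These orders determine the labelled data set. The last edges of the orders form a spanning forest directed to the two terminals, because the time of use increases along them.

Conversely, take any orders whose last edges form such a forest, and run the replay with them. It never gets stuck, since the out-degree of a state equals its in-degree plus its number of starts. Hence all $n$ possessions end, and all $n$ terminal edges are used. Suppose that some state has an unused outgoing edge. Then its last edge is unused. This edge leads to a nonterminal state, which by the degree identity also has an unused outgoing edge. Following the forest towards a terminal gives a contradiction. So every edge is used, and the orders come from a labelled data set.

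Each forest therefore arises from $\prod_x(N_x-1)!$ labelled data sets, where $N_x$ is the out-degree of $x$. Thus the forest is uniformly distributed. Its path from $s$ uses only edges traversed from the last exit from $s$ onwards. These edges belong to the last waiting possession, so the path ends with outcome $Y_s$.

The harmonic tree formula [11, (1.9)] states that the fraction of these forests in which $s$ leads to a given terminal equals the probability that a walk from $s$ along uniformly chosen outgoing edges ends there. This walk is the fitted chain. Hence $E[Y_s\mid C]=\hat v(s)$.

For general $W(s)$, the bounded statistic $Z=(W(s)-Y_s)\mathbf 1\{K_s\ge1\}$ has mean zero under every chain. Give each possible start, transition and ending $e$ a small weight $z_e>0$. Let $h(x)<\infty$ be the sum, over all paths from $x$ to a terminal, of the product of their edge weights, with $h=1$ at the terminals. Consider the chain with transition probabilities $z_{xy}h(y)/h(x)$ and initial probabilities proportional to $z_xh(x)$. It gives a data set a probability proportional to $\prod_ez_e^{C_e}$. The absolutely convergent power series $\sum_{\text{data}}Z\prod_ez_e^{C_e}$ thus vanishes on an open set. All its coefficients are zero, which means that $E[Z\mid C]=0$. ∎

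The next lemma finds a small set of states that a possession reaches before its value has changed much. For a set $A$, let $\tau_A$ be the first time $t\ge0$ at which $X_t$ lies in $A$ or is terminal. The symbols $P_s$ and $E_s$ refer to the chain started at $s$.

**Lemma 5.** *Let $S$ be as in Theorem 2 and let $0<\delta<1$. There is a set $A\subseteq S$ with $|A|\le63\,m\,\delta^{-2}$ such that*
$$E_s\big(v(X_{\tau_A})-v(s)\big)^2\le\delta\qquad\text{for all }s\in S.$$

The proof uses a theorem of Charikar, Lassota, Ramakrishnan, Vetta and Wang [12, Theorem 2], which improves the constant in a result of Jiang, Munagala and Wang [13]. Suppose that finitely many voters each rank a finite set of candidates. For every $k\ge1$, there is a committee of at most $k$ candidates such that each other candidate is ranked above the whole committee by less than a fraction $9.8217/k$ of the voters. By rational approximation, the bound $10/k$ holds for any probability distribution on rankings.

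*Proof.* If $m=M$, take $A=S$. Otherwise $m=1/p$. Split $S$ into at most $3/\sqrt\delta$ groups, on each of which $v$ varies by at most $\sqrt{\delta/2}$.

Fix a group $B$. A random possession ranks the states of $B$ by the time of its last visit, latest first. Unvisited states are placed at the bottom in a fixed order. Let $A_B\subseteq B$ be a committee for this distribution on rankings, with $k=\lceil20/(p\delta)\rceil\le21/(p\delta)$.

A possession that visits $s\in B$ and avoids $A_B$ from its first visit onwards ranks $s$ above all of $A_B$. By the strong Markov property,
$$p_s\,P_s(\text{the chain never enters }A_B)\le10/k\le p\delta/2.$$
If the chain does enter $A_B$, its value there is within $\sqrt{\delta/2}$ of $v(s)$. Hence $E_s(v(X_{\tau_{A_B}})-v(s))^2\le\delta$ for $s\in B$.

Let $A$ be the union of the sets $A_B$, which has the stated size. Since $\tau_A\le\tau_{A_B}$ and $(v(X_t)-v(s))^2$ is a bounded submartingale, the bound also holds at $\tau_A$. ∎

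Such sets are now combined over several scales, as in classical chaining. Fix subsets $A_0,\dots,A_J$ of $S$ with $A_J=S$, and put $A_{-1}=\emptyset$. They need not be nested. If possession $i$ visits $s$, let $F_j(i,s)$ be its first position, from its first visit to $s$ onwards, that lies in $A_{j-1}$ or is terminal. Define
$$\xi_j(s)=\frac1{K_s}\sum_{i\text{ visits }s}\big(v(F_j(i,s))-v(s)\big),\qquad K_*=\min_{s\in S}K_s.$$
Given which possessions visit $s$, the summands are independent, identically distributed and centred.

**Lemma 6.** *There are statistics $W(s)$, $s\in S$, each unbiased at $s$, such that on $\{K_*\ge1\}$*
$$\max_{s\in S}|W(s)-v(s)|\le\sum_{j=0}^J\max_{s\in A_j}|\xi_j(s)|+\frac{J(J+1)}{K_*}.$$

*Proof.* A *relay* reads a list of possessions once, from left to right. At level $j$ and state $x\in A_j$, it reads on until it finds a possession $i$ that visits $x$, and accepts it. If $F_j(i,x)$ is terminal, the relay returns its value. Otherwise it continues with the unread part of the list, at level $j-1$ and state $F_j(i,x)$. If the list runs out, it returns the outcome of the last accepted possession, or $0$ if there is none.

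Let $W(s)$ be the output from level $J$ and state $s$, averaged over all orders of the $n$ possessions.

*Unbiasedness.* Consider any chain and a list of independent possessions of any length. The claim is that the relay from level $j$ and state $x$ has mean output $v(x)$, given that some possession in the list visits $x$. This is proved by induction on $j$.

Condition on the index $i$ of the first visitor and on $y=F_j(i,x)$. If $y$ is terminal, which is always the case for $j=0$, the output is $v(y)$. Suppose that $y$ is not terminal. The later possessions are independent of the first $i$. Given that one of them visits $y$, the mean output is $v(y)$ by induction. Given that none does, the output is the outcome of possession $i$, whose mean is $v(y)$ by the strong Markov property. Finally, $v(y)$ has mean $v(x)$ by optional stopping. This proves the claim, so $W(s)$ is unbiased at $s$.

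*Accuracy.* Fix data with $K_*\ge1$. Let $I_1,I_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. Let $V_j(x)$ be the mean output of the relay on this infinite list, from level $j$ and state $x$. Each accepted index is uniform among the visitors of the current state. So
$$V_j(x)=\frac1{K_x}\sum_{i\text{ visits }x}V_{j-1}(F_j(i,x)),$$
where $V_{j-1}=v$ at the terminals. Induction on $j$ gives
$$\max_{s\in S}|V_J(s)-v(s)|\le\sum_{j=0}^J\max_{s\in A_j}|\xi_j(s)|.$$

Deleting repetitions from $I_1,I_2,\dots$ leaves a uniformly random order of the possessions. The relays on the two lists agree unless the relay on the infinite list accepts an index that it has read before. Such an index must have been read at an earlier level, since an index rejected at the current level would be rejected again.

Fix two levels. The index accepted at the later one equals the index accepted at the earlier one with probability at most $1/K_*$. Next, condition on all accepted indices. This determines the state $x$ of the earlier level, but does not change the law of the string of indices rejected there. A given non-visitor of $x$ occurs in this string with probability $1/(K_x+1)$. Each of the $\binom{J+1}2$ pairs of levels thus contributes at most $2/K_*$ to the probability of disagreement. Hence $|W(s)-V_J(s)|\le J(J+1)/K_*$. ∎

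The sets $A_j$ will be chosen with knowledge of the true chain. This is allowed because, for each fixed choice, $W$ is unbiased under every chain. By Lemma 4, the Expected Threat estimator benefits from the best choice without having to find it.

## 4 Results

**Proof of Theorem 1.** It suffices to prove the statement with $(1+\eta)^5$ in place of $1+\eta$ in $R$, and then to decrease $\eta$. The constant $a\le1/4$ is taken sufficiently small in terms of $\eta$. By Chebyshev's inequality, a binomial variable $B$ satisfies
$$|B-EB|\le\sqrt{EB/\eta}\le\eta\,EB+\eta^{-2} \tag{3}$$
with probability at least $1-\eta$.

Each entry of $R$ comes from a family of chains indexed by a binary vector $\theta$, which is drawn uniformly. After conditioning on part of the data, recovering $\theta$ splits into independent binary testing problems. If these have Bayes errors $e_s$, no rule recovers $\theta$ with conditional probability above $\prod_s(1-e_s)\le\exp(-\sum_se_s)$. Some chain in the family has a failure probability at least as large as the average over $\theta$.

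*The first entry.* The states are $o_0,o_1,1,\dots,M-2$, and $\theta\in\{0,1\}^{M-2}$. A possession starts in $o_y$, where $y$ is uniform on $\{0,1\}$. It passes the states with $\theta_s=y$ in increasing order, visits each of them independently with probability $2p$, and ends with outcome $y$. This is a Markov chain with $\min_sp_s=p$, $\|T\|_\infty<1$ and $v(s)=\theta_s$. A maximal error below $1/2$ therefore recovers $\theta$.

Condition on the starting states, and let $n_y$ be the number of starts in $o_y$. The remaining data are the sets of visitors of the numbered states, and the testing problems for different states are independent. A visit to $s$ reveals $\theta_s$. The only observation that is possible under both hypotheses is that $s$ is never visited, so
$$e_s=\tfrac12(1-2p)^{\max\{n_0,n_1\}}.$$
By (3), $\max\{n_0,n_1\}\le(1+\eta)n/2+\eta^{-2}$ with probability at least $1-\eta$. For small $p$, both $1-2p\ge e^{-2(1+\eta)p}$ and $(1-2p)^{\eta^{-2}}\ge1/2$ hold. On this event, therefore,
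$$\sum_se_s\ge\frac M8\,e^{-(1+\eta)^2np}.$$

*The second entry.* Let $k=\lfloor m/2\rfloor\ge m/4$, $d=(1+\eta)\varepsilon$ and $\theta\in\{-1,1\}^k$. A possession starts in each state $s\le k$ with probability $p$. It then ends at once, with goal probability $1/2+\theta_sd$.

With the remaining probability $1-kp\ge1/2$, it starts in $k+1$ and runs through $k+1,\dots,M$ in order. It ends without a goal with probability $1/(2M)$ at each of these states, and surely at state $M$. These states have $p_s\ge1/4\ge p$, and $\|T\|_\infty<1$. A maximal error of at most $\varepsilon<d$ recovers $\theta$.

Condition on the starting states. For a state with $K_s=r$, comparing both likelihoods with that of a fair coin gives
$$e_s=\tfrac12(1-4d^2)^{r/2}\,E\rho^{-|B-r/2|},\qquad\rho=\frac{1+2d}{1-2d},\quad B\sim\mathrm{Bin}(r,\tfrac12).$$
By Jensen's inequality, the expectation is at least $\rho^{-\sqrt r/2}$. For small $d$, both $\log\rho\le5d$ and $\sqrt{1-4d^2}\ge e^{-2(1+\eta)d^2}$ hold. Together with $\frac52d\sqrt r\le2\eta d^2r+1/\eta$, this gives
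$$e_s\ge\tfrac12e^{-1/\eta}e^{-\lambda K_s},\qquad\lambda=2(1+\eta)^4\varepsilon^2.$$
The sum $K_1+\dots+K_k$ is binomial with mean $knp$. By (3), the average of these counts is at most $(1+\eta)np+\eta^{-2}$ with probability at least $1-\eta$. On this event, convexity and $\lambda\le1$ give
$$\sum_se_s\ge\frac m8\,e^{-1/\eta-1/\eta^2}\,e^{-(1+\eta)^52\varepsilon^2np}.$$
Choosing the family that belongs to the larger entry of $R$ completes the proof. ∎

**Proof of Theorem 2.** It suffices to prove the bound with $1-7\eta$ in place of $1-\eta$, for $\eta\le1/8$. All constants below depend only on $\eta$. Write $\mu=np$. It may be assumed that $\mu\ge1$ and $M\le e^\mu$, since otherwise the bound is trivial for $c\ge e$.

*Step 1: every state has enough visitors.* Choose $\kappa\in(0,1)$ with $\kappa\log(e/\kappa)\le\eta$. For $s\in S$,
$$P(K_s\le\kappa\mu)\le\kappa^{-\kappa\mu}E\kappa^{K_s}\le\kappa^{-\kappa\mu}e^{-(1-\kappa)\mu}\le e^{-(1-\eta)\mu}.$$
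So the event $\mathcal E=\{K_*>\kappa\mu\}$ fails with probability at most $Me^{-(1-\eta)\mu}$.

*Step 2: the sets.* Fix $b\ge1$ so large that
$$\frac2{\sqrt\kappa}\sum_{j\ge1}e^{-2^{j-3}b}+\frac8{\kappa b}\le\eta. \tag{4}$$
Let $J\ge0$ be the least integer with $2^Jb\ge\log M$. Then $J\le1+\log_2\mu$. For $0\le j<J$, take $A_j$ from Lemma 5 with $\delta_j=\exp(-2^jb)$, and let $A_J=S$. For all $0\le j\le J$,
$$|A_j|\le63\,m\exp(2^{j+1}b). \tag{5}$$
Let $W$ be given by Lemma 6. Let $\Delta_W$ and $\hat\Delta$ be the maximal errors of $W$ and $\hat v$ over the visited states of $S$, or $0$ if there are none.

*Step 3: the error of $W$.* Fix $0<t\le1$ and put $u=\mu\psi(t)\le2\mu t^2$. At level $0$, Hoeffding's inequality gives
$$P(K_s\ge1,\ |\xi_0(s)|>t)\le2Ee^{-2t^2K_s}=2(1-p_s\psi(t))^n\le2e^{-u}. \tag{6}$$

At level $j\ge1$, each summand $\zeta$ of $\xi_j(s)$ is centred, with $|\zeta|\le1$ and $E\zeta^2\le\delta:=\delta_{j-1}$. For $|\lambda|\le\Lambda:=\frac12\log(1/\delta)=2^{j-2}b$,
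$$Ee^{\lambda\zeta}\le1+\tfrac12\lambda^2\delta e^{|\lambda|}\le\exp\big(\tfrac12\lambda^2\sqrt\delta\big).$$
For $0<\lambda\le\Lambda$ and $L>0$, an average of $r$ such variables therefore exceeds $\lambda\sqrt\delta/2+L/(r\lambda)$ in absolute value with probability at most $2e^{-L}$. With $\lambda=\min\{\Lambda,(2L/(r\sqrt\delta))^{1/2}\}$, this threshold is at most $\delta^{1/4}\sqrt{2L/r}+L/(r\Lambda)$. Taking $L=L_j:=u+2^{j+2}b$ gives
$$P(K_s>\kappa\mu,\ |\xi_j(s)|>x_j)\le2e^{-L_j},\qquad x_j=e^{-2^{j-3}b}\sqrt{\frac{2L_j}{\kappa\mu}}+\frac{L_j}{2^{j-2}b\kappa\mu}. \tag{7}$$

By (4) and $u\le2\mu t^2$,
$$\sum_{j=1}^Jx_j\le\eta t+\frac1{\sqrt{\kappa\mu}}\sum_{j\ge1}e^{-2^{j-3}b}\sqrt{2^{j+3}b}+\frac{16J}{\kappa\mu}.$$
Since $J\le1+\log_2\mu$, the last two terms and $J(J+1)/(\kappa\mu)$ add up to at most $c_1/\sqrt\mu$, for some $c_1\ge1$. By (5), the probabilities in (6) and (7), summed over $s\in A_j$ and over $j$, are at most
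$$126\,m\,e^{-u}\Big(e^{2b}+\sum_{j\ge1}e^{-2^{j+1}b}\Big)=:c_2\,m\,e^{-u}.$$
Lemma 6 now gives
$$P\big(\mathcal E,\ \Delta_W>(1+\eta)t+c_1/\sqrt\mu\big)\le c_2\,m\,e^{-\mu\psi(t)}\qquad\text{for }0<t\le1. \tag{8}$$

*Step 4: the error of $\hat v$.* If $\eta\varepsilon<c_1/\sqrt\mu$, then $\mu\psi(\varepsilon)\le2c_1^2/\eta^2$, and the theorem is trivial for large $c$. So assume that $\eta\varepsilon\ge c_1/\sqrt\mu$. Put
$$t_0=(1-3\eta)\varepsilon,\qquad\varepsilon'=(1+\eta)t_0+c_1/\sqrt\mu.$$
Then $\varepsilon-\varepsilon'\ge\eta\varepsilon\ge1/\sqrt\mu$.

The set of visited states is determined by $C$, so Lemma 4 gives $\hat\Delta\le E[\Delta_W\mid C]$. Apply the inequalities of Markov and Jensen, and then integrate (8), using $\Delta_W\le1$. This gives
$$P(\hat\Delta>\varepsilon)\le\sqrt\mu\,E(\Delta_W-\varepsilon')_+\le\sqrt\mu\,Me^{-(1-\eta)\mu}+2c_2m\sqrt\mu\int_{t_0}^1e^{-\mu\psi(t)}\,dt.$$
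The function $\psi$ is increasing, and concave as a function of $t^2$. Hence $\psi(t)\ge t^2/2$ on $[0,1]$ and $\psi(t_0)\ge(1-3\eta)^2\psi(\varepsilon)$. The integral is thus at most
$$e^{-(1-\eta)\mu\psi(t_0)}\int_0^\infty e^{-\eta\mu t^2/2}\,dt\le\sqrt{\frac\pi{2\eta\mu}}\;e^{-(1-7\eta)\mu\psi(\varepsilon)}.$$
Finally, $\sqrt\mu\,e^{-\eta\mu}$ is bounded, and some state of $S$ is unvisited with probability at most $Me^{-\mu}$. Adding this probability proves the theorem. ∎

**Proof of Corollary 3.** Fix $\eta\le1/4$. Since $m\to\infty$ forces $p\to0$ and $M\to\infty$, Theorem 1 eventually applies. If $n\le n_0/(1+\eta)^2$, then $R\ge\alpha(m/\alpha)^{\eta/(1+\eta)}$, so eventually $aR\ge3\alpha$. Every estimator then fails on some chain with probability at least $\frac34(1-e^{-3\alpha})>\alpha$.

For small $\varepsilon$, $\psi(\varepsilon)\ge2(1-\eta)\varepsilon^2$. If $n\ge n_0(1+\eta)/(1-\eta)^2$, the bound of Theorem 2 is then at most $2c\alpha(m/\alpha)^{-\eta}$, which is eventually below $\alpha$. Letting $\eta\to0$ completes the proof. ∎

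**The best form of the bound in [1].** For possession data, the counterpart of the sampling assumption behind (1) is that every state is observed at least $N$ times in expectation. Suppose also that $\|T\|_\infty\le\gamma<1$. A possession then makes at most $p_s/(1-\gamma)$ visits to $s$ on average, so $np_s\ge(1-\gamma)N$. By Theorem 2, the maximal error is at most
$$(1+o(1))\sqrt{\frac{\log(M/\alpha)}{2(1-\gamma)N}} \tag{9}$$
with probability $1-\alpha$, provided that $M\to\infty$ and (9) tends to zero.

For $\alpha\le1/2$, no estimator has a better guarantee in these parameters. To see this, take $p=1/M$ in the second family of Theorem 1, with a uniform starting state and no moves between states. Then add a self-transition of probability $\gamma$ to every state. This gives $T=\gamma I$ and $N=np/(1-\gamma)$, and it adds no information about $\theta$.

**A sharp threshold.** Let $M\to\infty$ and $p\to0$ with $\log(1/p)=o(\log M)$, and let $np\sim\beta\log M$ for a fixed $\beta>0$. If $\beta<1$, every estimator has, on some chain, a maximal error of at least $1/2$ with probability tending to one. If $\beta>1$, the maximal error of $\widehat{xT}$ is, on every chain and with probability tending to one, at most
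$$(1+o(1))\sqrt{\frac{\log(1/p)}{2np}}\longrightarrow0.$$
In this regime, the worst-case accuracy does not decline gradually with $M$. It is lost abruptly when some states can go unseen.

**The role of the Markov model.** Theorem 2 is false for the simpler method that assigns to $s$ the fraction of goals among the possessions that visit it. Let a possession start in a fixed state, visit each of the other $M-1$ states in order and independently with probability $p<1$, and end with a fair coin toss. As $n\to\infty$, the errors of this method at these states, multiplied by $\sqrt{np}$, converge jointly in distribution to
$$\tfrac12\big(\sqrt p\,Z_0+\sqrt{1-p}\,Z_s\big),$$
with independent standard normal variables $Z_0,Z_1,\dots$. The maximum of these limits grows like $\sqrt{(1-p)(\log M)/2}$. For $\widehat{xT}$, Theorem 2 bounds the limiting probability that the scaled maximal error exceeds $x$ by $cp^{-1}e^{-2(1-\eta)x^2}$, whatever the value of $M$.

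## 5 Rule of thumb

The results indicate that a grid should be judged by how many possessions pass through its cells. Without this information, no power law in $M$ is valid in general. If $p=M^{-2\beta}$ for fixed $\beta>0$ and $\alpha$ is fixed, Corollary 3 corresponds to a worst-case error of order $M^\beta\sqrt{(\log M)/n}$. The exponent close to one fitted in [1] would correspond to $p\approx M^{-2}$. Whether rarely visited cells explain that fit has not been checked here.

The experts consulted in [1] asked for a maximal error below $0.03$ with probability $0.9$. For these values, $1/(2\varepsilon^2)\approx556$, and the term $\log(M/\alpha)$ in Corollary 3 is irrelevant for any realistic $M$. This suggests the following rule: *use the finest grid in which each cell of interest is visited by about $556\log(10m)$ different possessions or more.* For a $16\times12$ grid, this is at most about 4,200 possessions per cell. By Theorem 2, cells of no interest can stay in the model without meeting the requirement.

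The rule is a leading-order statement, since the constants in the theorems have not been made explicit. It covers the statistical error under the Markov assumption, and not the error caused by discretizing the pitch. It also guards against scoring probabilities near $1/2$, so it is likely to be conservative for most cells.

The ratio $M/m$ is at most the mean number of states visited by a possession. For short possessions of on-ball events, replacing $M$ by $m$ is therefore a modest gain. It becomes substantial for long trajectories, such as those in tracking data or in models that include a clock in the game state. If such a refinement keeps the visiting probabilities of the states of interest above $p\ge1/M$, their number can grow almost exponentially in $np$ without changing the leading term of the worst-case error.
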